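# APPROXIMATING LOW-DEGREE 2-SPANNERS IN TERMS OF SPECTRAL RADIUS AND DEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-spanner of an undirected unweighted graph $G$ is a subgraph in which the endpoints of every edge of $G$ are at distance at most 2. We study the problem of minimizing its maximum degree. Kortsarz and Peleg approximated this problem within $\tilde O(\Delta^{1/4})$, where $\Delta$ is the maximum degree of $G$. Chlamtáč, Dinitz, and Krauthgamer lowered the exponent to $3-2\sqrt2+\epsilon\approx0.172$. For every fixed $\epsilon>0$, we give an algorithm with ratio $O(\lambda^{1/6+\epsilon})$, where $\lambda\le\Delta$ is the largest adjacency eigenvalue of $G$. In particular, its ratio is $O(m^{1/12+\epsilon})$ on graphs with $m$ edges. A variant has ratio $O(\alpha^{0.191}\log^6\Delta)$ on graphs of degeneracy $\alpha$. Both algorithms run in expected polynomial time, and both can be made deterministic at the cost of a factor $O(\log n)$ on $n$-vertex graphs.

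**Key words.** graph spanners, approximation, dense subgraphs, spectral radius, degeneracy

**AMS subject classifications.** 05C12, 05C50, 05C85, 68W25

## 1. Introduction

Spanners were introduced in [PS89, PU89] as sparse substitutes for a communication network. Let $G=(V,E)$ be a simple undirected unweighted graph with $n$ vertices, $m$ edges, and maximum degree $\Delta$. A spanning subgraph $H$ is a *2-spanner* if every edge of $G$ either belongs to $H$ or forms a triangle with two edges of $H$. The degree of a vertex in $H$ measures the load placed on it. This motivates the problem LD-2SP, which asks for a 2-spanner of minimum maximum degree. We denote the optimum by $\Delta^*$.

Kortsarz and Peleg [KP98] showed that LD-2SP is at least as hard to approximate as set cover, up to constants, and gave an $\tilde O(\Delta^{1/4})$ approximation. (The notation $\tilde O$ hides powers of $\log n$.) They also obtained the ratio $\tilde O(\sqrt{m/\Delta})$, and hence $\tilde O(n^{1/6})$ when $m=O(n)$.

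The best general bound we know of in the literature is $\tilde O(\Delta^{3-2\sqrt2+\epsilon})$, due to Chlamtáč, Dinitz, and Krauthgamer [CDK12]. Balancing it against $\tilde O(\sqrt{m/\Delta})$ gives a ratio of about $m^{0.128}$. Their algorithm solves a smallest $m$-edge subgraph problem in each neighborhood, and they give evidence that $3-2\sqrt2$ is the right exponent for that problem. Larger stretch factors are treated in [CD16].

This paper lowers the exponent and replaces $\Delta$ by a smaller parameter. Let $\lambda$ be the largest eigenvalue of the adjacency matrix of $G$. It satisfies $\sqrt\Delta\le\lambda\le\min\{\Delta,\sqrt{2m}\}$. We prove the following ratios, which hold for all graphs and every fixed $\epsilon>0$.

- The ratio $O(\lambda^{1/6+\epsilon})$ (Theorem 6.4). This improves on [CDK12] even for regular graphs, where $\lambda=\Delta$. It gains a further polynomial factor whenever $\lambda$ is polynomially smaller than $\Delta$.
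- The ratio $O(m^{1/12+\epsilon})$ (Corollary 6.5). For $m=O(n)$ this is essentially the square root of the bound in [KP98].
- The ratio $O(\alpha^{(3-\sqrt5)/4+\epsilon}\log^6\Delta)$, where $\alpha$ is the degeneracy of $G$ (Theorem 8.2). Here the maximum degree enters only through its logarithm.

The algorithms always meet these ratios. Their expected running time is a polynomial whose degree depends on $\epsilon$. We do not prove matching lower bounds.

Our approach is as follows. By duality, it suffices to find one star that spans much edge weight relative to its cost, for given vertex and edge weights. If no single edge will do, then every edge has an expensive endpoint. The eigenvalue limits the number of expensive neighbors of a typical center, while the total number of neighbors is at most $(\Delta^*)^2$. We are therefore left with a dense subgraph problem in a bipartite graph whose two sides obey different size bounds. We solve it by a search that exploits this imbalance.

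Several ingredients are borrowed. The connection between stars and dense subgraphs comes from [KP94, CDK12], and the bound $\Delta\le(\Delta^*)^2$ from [KP98]. Approximate separation in a dual program is used as in [CV02], and high-degree vertices are removed as in [FKP01]. Our search builds on the caterpillar method of Bhaskara et al. [BCC+10], which alternates between passing to a neighborhood (a backbone step) and intersecting with the neighborhood of a guessed vertex (a hair step). Chlamtáč, Dinitz, and Makarychev [CDM17] adapted that method to unbalanced bipartite graphs, using backbone steps of length two. Our hairs also have length two. This gives the two sides different coefficients in condition (A3) of Section 4, and both of our exponents depend on that difference.

## 2. Preliminaries

We assume $\Delta\ge2$. Logarithms are to the base 2 unless written $\ln$. The set of neighbors of $v$ is $N(v)$. For a function $w$ and a set $X$, we write $w(X)=\sum_{x\in X}w_x$. For real vectors $\xi,\zeta$ indexed by $V$, we have

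$$\sum_{c\in V}\sum_{v\in N(c)}\xi_c\zeta_v\le\lambda\Big(\sum_c\xi_c^2\Big)^{1/2}\Big(\sum_v\zeta_v^2\Big)^{1/2}.\tag{1}$$

The *degeneracy* $\alpha$ is the largest minimum degree of a subgraph of $G$. Repeatedly deleting a vertex of minimum degree computes $\alpha$, together with an orientation of $G$ in which all out-degrees are at most $\alpha$.

We use three known results.

**LEMMA 2.1** (see [KP98, Lemma 3.2]). *Every graph satisfies $\Delta\le(\Delta^*)^2$.* □

**LEMMA 2.2** (see [DP09, Theorem 1.1]). *Let $X$ be a sum of independent random variables with values in $[0,1]$. If $t>2e\,\mathbb E(X)$, then $\mathbb P(X>t)\le2^{-t}$.* □

**LEMMA 2.3** (see [MT10]). *Consider polynomially many efficiently testable events, determined by polynomially many independent biased coins. Suppose each event has probability at most $P$ and shares coins with at most $M$ events, itself included. If $ePM\le1$, then an outcome avoiding all the events can be found in expected polynomial time.* □

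Throughout, $\epsilon\le1/4$ is a fixed positive constant such that $1/\epsilon$ is an integer.

## 3. Basic properties of stars

A *star* $s=(c,X)$ consists of a center $c$, a nonempty set $X\subseteq N(c)$, and the edges joining $c$ to $X$. It *spans* these edges and all edges of $G$ inside $X$. Let $\deg_s(v)$ be the degree of $v$ in $s$.

Given nonnegative weights $y$ on the edges and $w$ on the vertices, let $y(s)$ be the weight of the edges spanned by $s$. Let

$$w(s)=\sum_v\deg_s(v)\,w_v=\sum_{v\in X}(w_c+w_v).$$

Fix positive integers $D$ and $F$. The weights are *balanced* if $y(E)=D\,w(V)>0$. A star is *profitable* if

$$|X|\le FD,\qquad y(s)>0,\qquad w(s)\le F\,y(s).$$

**LEMMA 3.1.** *Suppose a polynomial-time procedure, given balanced rational weights, either returns a profitable star or fails. Then in polynomial time we can either make it fail, or find a list $\mathcal S$ of stars with at most $FD$ edges each, and numbers $z_s\ge0$, such that*

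$$\sum_{s\text{ spans }e}z_s\ge1\quad(e\in E),\qquad\sum_s\deg_s(v)\,z_s\le2FD\quad(v\in V).\tag{2}$$

*Proof.* Consider the system consisting of $y,w\ge0$, the equations $y(E)=D\,w(V)=1$, and the inequalities $2F\,y(s)\le w(s)$ for all stars with at most $FD$ edges. A profitable star violates its inequality. So as long as the procedure does not fail, we can separate every queried point from the system. The ellipsoid method [GLS88] then halts with a polynomial list $\mathcal S$ of stars for which the system is already infeasible.

Suppose (2) has no solution on $\mathcal S$. By Farkas' lemma there are $y,w\ge0$ with $y(s)\le w(s)$ for all $s\in\mathcal S$ and $y(E)>2FD\,w(V)$. Increase $w$ until $y(E)=2FD\,w(V)$. Then $(y,2Fw)/y(E)$ satisfies the infeasible system, a contradiction. Hence (2) is feasible, and we solve it by linear programming. □

**LEMMA 3.2.** *Given $\mathcal S$ and $z$ as in Lemma 3.1, a 2-spanner of maximum degree $O(FD\log\Delta)$ can be found in expected polynomial time.*

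*Proof.* Put $\Lambda=\lceil\ln(4e\Delta^3)\rceil$. Choose each star independently with probability $\min\{1,\Lambda z_s\}$. A given edge is left unspanned with probability at most $e^{-\Lambda}$. For a vertex $v$, the sum of $\deg_s(v)/(FD)$ over the chosen stars has mean at most $2\Lambda$. By Lemma 2.2, it exceeds $12\Lambda$ with probability at most $2^{-12\Lambda}\le e^{-\Lambda}$.

Associate each event of the first kind with one endpoint of its edge, and each event of the second kind with its vertex. An event associated with $v$ depends only on stars centered in $N(v)\cup\{v\}$. It therefore shares coins with at most $(\Delta^2+1)(\Delta+1)\le4\Delta^3$ events. Apply Lemma 2.3 and output the union of the chosen stars. □

## 4. Finding a dense pair

This section treats the problem that arises inside one neighborhood. The input is a bipartite graph $J$ with sides $A$ and $B$, an integer $f\ge2$, and positive rationals $p,q,k$. The numbers $p$ and $q$ are the prices of a vertex of $A$ and of $B$, respectively. Define

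$$g=\max\{40,\lceil f^\epsilon\rceil\},\qquad d=gf,\qquad K=dk,\qquad\kappa=\log_fk.\tag{3}$$

In this section, neighborhoods refer to $J$, and $e(U,W)$ is the number of edges between $U$ and $W$. A pair of nonempty sets $U\subseteq A$, $W\subseteq B$ is *good* if

$$|U|+|W|\le K(p+q)+2\qquad\text{and}\qquad e(U,W)\ge\tfrac14\,(p|U|+q|W|).$$

### 4.1. Thin functions

We work with nonnegative functions defined on one side of $J$. Sets are identified with their indicator functions, and products are pointwise. The *mass* $\|u\|$ is $u(A)/q$ for a function on $A$, and $u(B)/p$ for a function on $B$. For a vertex $v$ on the side opposite to $u$, put

$$\Gamma u(v)=\|u\cdot N(v)\|.$$

For $u$ on $A$ and $z$ on $B$, put

$$\langle u,z\rangle=\langle z,u\rangle=\frac1{pq}\sum_{ab\in J}u(a)z(b)=\|z\,\Gamma u\|=\|u\,\Gamma z\|.$$

Thus $pq\langle U,W\rangle=e(U,W)$ and $pq(\|U\|+\|W\|)=p|U|+q|W|$.

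A $[0,1]$-valued function $u$ is *thin* if

$$\langle u',z\rangle\le\|u'\|+\|z\|\tag{4}$$

for all $0\le u'\le u$ and all $[0,1]$-valued $z$ on the opposite side. The following test plays the role of the local procedure in [BCC+10].

**LEMMA 4.1.** *Given a $[0,1]$-valued rational function $u$ with $\|u\|\le K$, one can in polynomial time either verify that $u$ is thin or find a good pair.*

*Proof.* By symmetry, let $u$ be defined on $A$. The difference between the two sides of (4) is affine in each coordinate. Its maximum is therefore attained at $u'=uU$ and $z=W$ for some sets $U,W$. Finding these sets is a selection problem: an edge $ab$ earns $u(a)$ if both endpoints are selected, selecting $a$ costs $p\,u(a)$, and selecting $b$ costs $q$. One minimum cut computation solves it [Pic76]. If the maximum is zero, then $u$ is thin.

Otherwise, let $\mu=u(U)$ and $h(b)=u(U\cap N(b))$. Then $h(W)>p\mu+q|W|$, so $\mu>0$ and $W\ne\emptyset$. Let $W'$ consist of the $j=\min\{|W|,\lceil p\mu/q\rceil\}$ vertices of $W$ with the largest values of $h$. If $j<|W|$, then $h(W')\ge qj\ge p\mu$. So in all cases

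$$h(W')\ge(p\mu+qj)/2.$$

Let $U'$ consist of the $\lceil\mu\rceil$ vertices of $A$ with the most neighbors in $W'$. The number $h(W')$ is a combination of the degrees into $W'$, with coefficients in $[0,1]$ that sum to $\mu$. If $\mu\ge1$, this gives $e(U',W')\ge h(W')$, and $|U'|\le2\mu$. If $\mu<1$, it gives $e(U',W')\ge h(W')/\mu$, and $|U'|=1$. In both cases $e(U',W')\ge(p|U'|+qj)/4$.

Finally, $\mu\le Kq$, so $|U'|\le Kq+1$ and $j\le Kp+1$. □

For a $[0,1]$-valued function $u$, define

$$t(u)=\max\{1,\|u\|/K\},\qquad\hat u=u/t(u),$$

$$Q(u)=\min\{1,\Gamma\hat u\},\qquad\mathrm{Hv}(u)=\{v:\Gamma\hat u(v)>2\}.$$

The function $Q(u)$ and the set $\mathrm{Hv}(u)$ lie on the side opposite to $u$. To *test* $u$ means to apply Lemma 4.1 to $\hat u$.

**LEMMA 4.2.** *(a) If $\hat u$ is thin, then $\|\mathrm{Hv}(u)\|\le K$.*

*(b) If $u$ is thin, $0\le u'\le u$, and $X$ is a set on the opposite side, then*

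$$\|X\cdot\min\{1,\Gamma u'\}\|\ge\langle u',X\rangle-\|u'\|.$$

*Proof.* For (a), note that $2\|\mathrm{Hv}(u)\|\le\langle\hat u,\mathrm{Hv}(u)\rangle\le K+\|\mathrm{Hv}(u)\|$.

For (b), let $W=\{v\in X:\Gamma u'(v)>1\}$. The left side equals $\langle u',X\rangle-(\langle u',W\rangle-\|W\|)$. Now apply (4). □

### 4.2. The procedure

Let $R=5/\epsilon+1$.

**ALGORITHM 4.3.** *DensePair*

Input: $J,f,p,q,k$.

1. Test $A$, $B$, $\mathrm{Hv}(A)$, and $\mathrm{Hv}(B)$.
2. Delete the vertices of $\mathrm{Hv}(A)$ and $\mathrm{Hv}(B)$ from $J$.
3. In the remaining graph, test every function that can be produced by a sequence of at most $10R$ operations of the following kinds:
   - produce $N(v)$ for a vertex $v$;
   - from an earlier function $u$, produce $Q(u)$ or $\mathrm{Hv}(u)$;
   - from earlier functions $u,u'$ on the same side, produce $uu'$ or $u(1-u')$.
4. Return a good pair if some test found one.

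Since $R$ is a constant, the running time is polynomial.

Call $\rho$ a *degree exponent for $A$* if the input graph satisfies either $\|N(b)\|\le f^\rho$ for all $b\in B$, or $\|A\|\le Kf^\rho/2$. By (3), the second condition holds whenever

$$\|A\|\le20f^{\kappa+1+\rho}.\tag{5}$$

Degree exponents for $B$ are defined symmetrically. A triple $(\kappa,\rho_A,\rho_B)$ is *admissible* if at least one of the following holds:

- (A0) $\min\{\kappa,\rho_A,\rho_B\}<1$;
- (A1) $\kappa\le3/2$ and $\rho_A\le4$;
- (A2) $\kappa\le2$ and $\rho_A\le3$;
- (A3) $2\le\kappa\le4$ and $\kappa\rho_A+(\kappa-2)\rho_B\le2\kappa+2$.

### 4.3. The main claim

**LEMMA 4.4.** *Suppose there are sets $S_A\subseteq A$ and $S_B\subseteq B$, each of mass at most $k$, with*

$$\langle S_A,S_B\rangle\ge2d\,(\|S_A\|+\|S_B\|)>0.$$

*Suppose also that $A$ and $B$ have degree exponents $\rho_A$ and $\rho_B$ for which $(\kappa,\rho_A,\rho_B)$ is admissible. Then DensePair returns a good pair.*

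We prove the lemma through three claims. Assume for contradiction that no good pair is found. Then $\hat u$ is thin for every tested $u$. In particular, every tested function of mass at most $K$ is thin. Put $L_A=f^{\rho_A}$ and $L_B=f^{\rho_B}$.

**CLAIM 4.5.** *After step 2, the sets $S_A,S_B$ can be replaced by nonempty subsets such that*

$$\Gamma S_B\ge d\ \text{ on }S_A,\qquad\Gamma S_A\ge d\ \text{ on }S_B.\tag{6}$$

*Moreover, $k,L_A,L_B\ge d$. In the remaining graph, $\|N(b)\|\le L_A$ for all $b\in B$, and $\|N(a)\|\le L_B$ for all $a\in A$.*

*Proof.* Both deleted sets have mass at most $K$ by Lemma 4.2(a), so both are thin. By (4), deleting either one lowers $\langle S_A,S_B\rangle$ by at most $\|S_A\|+\|S_B\|$. Since $2d-2>d$, the surviving sets satisfy

$$\langle S_A,S_B\rangle>d\,(\|S_A\|+\|S_B\|).$$

Removing a vertex that violates (6) preserves this strict inequality. Repeated removal therefore ends with nonempty sets satisfying (6). It follows that $k\ge d$.

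Every $b\notin\mathrm{Hv}(A)$ has $\|N(b)\|\le\max\{2,2\|A\|/K\}$ in the input graph. Under either alternative in the definition of $\rho_A$, we get $\|N(b)\|\le\max\{2,L_A\}$. By (6) this maximum is at least $d>2$, so it equals $L_A$. The other side is symmetric. □

This rules out (A0). From now on we work in the remaining graph, with the sets given by Claim 4.5. Let $\sigma(u)$ be the mass of $u$ restricted to $S_A\cup S_B$.

If $u$ is thin, then (4) and (6) give $d\,\sigma(u)\le\sigma(u)+k$. That is,

$$\sigma(u)\le k/(d-1).\tag{7}$$

If in addition $\|u\|\le K$, then Lemma 4.2(b) and (6) give

$$\sigma(Q(u))\ge(d-1)\,\sigma(u).\tag{8}$$

Also, every $u$ on $B$ satisfies $\|Q(u)\|\le\|\Gamma u\|\le L_A\|u\|$. The same holds for functions on $A$, with $L_B$ in place of $L_A$.

**CLAIM 4.6.** *Neither (A1) nor (A2) holds.*

*Proof.* Take $v\in S_B$ and let $u=N(v)$. Then $\sigma(u)\ge d$ and $\|u\|\le L_A$.

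Under (A2), we have $\sigma(\hat u)\ge\min\{d,\,d^2k/f^3\}$. Both terms exceed $k/(d-1)$, because $k\le f^2$ and $d\ge40f$. This contradicts (7).

Under (A1), the set $Y=\mathrm{Hv}(u)$ is thin, so $\langle uS_A,S_B\cap Y\rangle\le\sigma(u)+k$. Hence

$$\langle uS_A,S_B\setminus Y\rangle\ge(d-1)\sigma(u)-k\ge d^2/2.$$

Since $\|S_B\|\le k$, some $v'\in S_B\setminus Y$ has $\sigma(N(v)\cap N(v'))\ge d^2/(2k)$. The mass of this intersection is

$$\Gamma u(v')\le2\max\{1,f^4/K\}\le K,$$

where we used $K\ge d^2$. So the intersection is thin. Now (7) gives $d^2(d-1)\le2k^2\le2f^3$, which is false. □

Thus (A3) holds. It gives $\rho_A\le2+2/\kappa\le\kappa+1$, and so $L_A\le K$. The next claim shows that either a backbone step or a hair step of length two is always available.

**CLAIM 4.7.** *Let $u$ be a function on $B$ with $\sigma(u)>0$, produced by at most $10R-9$ operations. Then at most nine further operations produce a function $u'$ on $B$ that satisfies*

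$$\sigma(u')\ge\frac{d^2}{40}\,\sigma(u)\quad\text{and}\quad\|u'\|\le L_AL_B\|u\|,\tag{9}$$

*or else*

$$\sigma(u')\ge\frac{d^2}{8k}\,\sigma(u)\quad\text{and}\quad\|u'\|\le\frac{4L_A}{K}\|u\|.\tag{10}$$

*Proof.* If $L_A\|u\|\le K$, then both $u$ and $Q(u)$ have mass at most $K$. By (8), $u'=Q(Q(u))$ satisfies (9).

So assume $L_A\|u\|>K$. With four operations, produce

$$Z_1=\mathrm{Hv}(u),\qquad z=Q(u),\qquad Y=\mathrm{Hv}(z),\qquad Z_2=\mathrm{Hv}(Y).$$

The sets $Z_1,Z_2\subseteq A$ and $Y\subseteq B$ have mass at most $K$ and are thin. For $i=1,2$, let

$$X_i=\{x\in S_B:\Gamma(Z_i\cap S_A)(x)\ge d/4\}.$$

*Case 1: $\|uX_i\|\ge\sigma(u)/4$ for some $i$.* Since $Z_i$ is thin,

$$\tfrac d4\|uX_i\|\le\langle Z_i\cap S_A,\,uX_i\rangle\le\sigma(Z_i)+\|uX_i\|.$$

Take $u'=Q(Z_i)$. By (8),

$$\sigma(u')\ge(d-1)(d/4-1)\,\sigma(u)/4\ge d^2\sigma(u)/40.$$

Also $\|u'\|\le L_BK\le L_AL_B\|u\|$. This proves (9).

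*Case 2: otherwise.* Let $X=S_B\setminus(X_1\cup X_2)$ and $Z=Z_1\cup Z_2$. Then $\|uX\|\ge\sigma(u)/2$. For $x,v\in B$, define

$$M(x,v)=\min\{1,\|(N(x)\cap N(v))\setminus Z\|\},\qquad u_v(x)=u(x)M(x,v).$$

Since $L_A\le K$, we have $u_v=u\cdot Q(N(v)\setminus Z)$. This takes five more operations.

We first find $v$ for which $\sigma(u_v)$ is large. Fix $x\in X$. The set $P=(N(x)\cap S_A)\setminus Z$ has mass at least $d/2$ and lies inside the thin set $N(x)$. Every $a\in P$ lies outside $Z_2$, so $\Gamma Y(a)\le2$ and $\Gamma(S_B\setminus Y)(a)\ge d-2$. Lemma 4.2(b) gives

$$\frac1p\sum_{v\in S_B\setminus Y}M(x,v)\ge\|(S_B\setminus Y)\cdot\min\{1,\Gamma P\}\|\ge(d-3)\|P\|\ge\frac{d(d-3)}2.$$

Multiply by $u(x)/p$ and sum over $x\in X$. Since $|S_B|\le pk$, some $v\in S_B\setminus Y$ satisfies

$$\sigma(u_v)\ge\frac{d(d-3)}{4k}\,\sigma(u)\ge\frac{d^2}{8k}\,\sigma(u).$$

It remains to bound $\|u_v\|$. Outside $Z_1$ we have $\Gamma\hat u\le2$, and hence $\Gamma u\le2t(u)z$. Since $v\notin Y$, we also have $\Gamma z(v)\le2t(z)$. Therefore

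$$\|u_v\|\le\langle u,N(v)\setminus Z\rangle=\|(N(v)\setminus Z)\,\Gamma u\|\le2t(u)\,\Gamma z(v)\le4t(u)t(z).$$

Now $t(u)\le L_A\|u\|/K$, because $L_A\|u\|>K$ and $L_A\ge1$. Also $t(u)\|z\|\le\|\Gamma u\|\le L_A\|u\|$. Together these give $t(u)t(z)\le L_A\|u\|/K$. Thus $u'=u_v$ satisfies (10). □

*Proof of Lemma 4.4.* Let $\gamma=2/(\rho_A+\rho_B)$, which lies in $(0,1]$ by Claim 4.5. Then $(L_AL_B)^\gamma=f^2$, and the last inequality of (A3) is equivalent to

$$\gamma(\kappa+1-\rho_A)\ge\kappa-2.$$

Consider the potential $\Phi(u)=\sigma(u)/\|u\|^\gamma$. A step of type (9) multiplies $\Phi$ by at least $g^2/40\ge g$. A step of type (10) multiplies it by at least

$$\frac{d^2}{8k}\Big(\frac K{4L_A}\Big)^\gamma\ge\frac{g^2}8\,f^{\,2-\kappa+\gamma(\kappa+1-\rho_A)}\ge g.$$

Start with $u=N(a)$ for some $a\in S_A$. Its potential is at least $d/L_B^\gamma\ge1/f$. Apply Claim 4.7 $R$ times, using at most $1+9R\le10R$ operations. The resulting function has potential at least $f^{\epsilon R-1}>f^4\ge k$.

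On the other hand, $\sigma(u)\le\min\{\|u\|,k\}$ for every $[0,1]$-valued $u$. Hence $\Phi(u)\le k^{1-\gamma}\le k$, a contradiction. □

## 5. The approximation algorithm for LD-2SP

The algorithm tries $D=\lceil\sqrt\Delta\rceil,\dots,\Delta$ in increasing order. For each $D$ it applies Lemma 3.1 with the procedure *FindStar* below. It stops at the first $D$ for which no failure occurs, and rounds the solution by Lemma 3.2.

Let $f$ be the least integer with $f\ge2$ and $f^6\ge\lambda$. It can be computed by testing whether $f^6I$ minus the adjacency matrix is positive semidefinite. Define $d$ by (3), and put

$$\ell=2\lceil\log D\rceil+2,\qquad F=2^{14}\ell^4d.$$

The procedure guesses a center, a scale $\eta$ for the edge weights, and three scales for the vertex weights. Powers of two may have negative exponents.

**ALGORITHM 5.1.** *FindStar*

Input: balanced weights $y,w$.

1. If some edge $ab$ has $y_{ab}>0$ and $w_a+w_b\le Fy_{ab}$, return $(a,\{b\})$.
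2. Perform steps 3–5 for every $c\in V$ and all powers of two $\eta,\pi,\omega_A,\omega_B$ such that $\eta\le y_e<2\eta$ for some edge $e$, and
$$\eta/D\le\pi\le40D\eta,\qquad\pi\le\omega_B\le\omega_A\le2D\pi.$$
3. Let $\omega(v)$ be the least power of two that is at least $\max\{\pi,w_v\}$. Form a bipartite graph $J$ on disjoint copies of
$$A=\{v\in N(c):\omega(v)=\omega_A,\ w_v\ge F\eta/2\},\qquad B=\{v\in N(c):\omega(v)=\omega_B\}.$$
Join $a\in A$ to $b\in B$ if $ab\in E$ and $y_{ab}\ge\eta$. Set
$$p=\frac{16\,\omega_A}{F\eta},\qquad q=\frac{16\,\omega_B}{F\eta},\qquad k=\frac{3D}p.$$
4. Form candidate pairs. One candidate is the output of *DensePair*, if any. In addition, for each $a\in A$ of degree at least $\lceil p\rceil$ in $J$, take $\{a\}$ together with $\lceil p\rceil$ of its neighbors.
5. If $(c,U\cup W)$ is profitable for some candidate $(U,W)$, return it.
6. If no star has been returned, fail.

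There are polynomially many iterations, so *FindStar* runs in polynomial time.

## 6. Analysis

We must show that *FindStar* does not fail when $D\ge\Delta^*$. Fix such a $D$ and balanced weights, and assume that step 1 returns nothing.

### 6.1. Choosing a center

The arguments of this subsection hold for every integer $f\ge2$.

Let $H$ be an optimal 2-spanner. Since step 1 returns nothing, the edges of $H$ have total weight at most $D\,w(V)/F\le y(E)/2$. Assign each other edge of $G$ to one common $H$-neighbor of its endpoints. Let $Y_c$ be the weight assigned to $c$. Then

$$y(E)/2\le\sum_cY_c\le y(E).$$

In any iteration, write $p_0=16\pi/(F\eta)$, so that $p_0\le q\le p$. The next lemma involves auxiliary *charges* $r_c$, which we will choose so as to control the sizes of $A$ and $B$.

**LEMMA 6.1.** *Let the numbers $r_c\ge0$ satisfy $\sum_cr_c\le3y(E)$. Then in some iteration the following hold.*

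1. *We have $w_c\le\pi$, $r_c\le D\pi$, $Y_c>D\pi/20$, and $p\ge8$.*
2. *There are sets $S_A\subseteq A$ and $S_B\subseteq B$, each of mass at most $k$ and cardinality at most $D$, with*
$$\langle S_A,S_B\rangle\ge2\ell d\,(\|S_A\|+\|S_B\|)>0.$$

*Proof.* Since the weights are balanced,

$$\sum_c\big(Dw_c+w(N_H(c))+r_c\big)\le5y(E)\le10\sum_cY_c.$$

Choose $c$ with $Y_c>0$ and $Dw_c+w(N_H(c))+r_c\le10Y_c$. Let $\pi$ be the power of two in $[10Y_c/D,\,20Y_c/D)$. This gives the first three inequalities of part 1.

Put $S=N_H(c)$. Then $w(S)\le D\pi$, and therefore

$$\sum_{v\in S}\omega(v)\le\pi|S|+2w(S)\le3D\pi.\tag{11}$$

On $S$, the function $\omega$ takes at most $\ell$ values, all in $[\pi,2D\pi]$.

Fewer than $D^2/2$ edges are assigned to $c$. Discard those of weight below $Y_c/D^2$, which leaves weight at least $Y_c/2$. Write each remaining edge as $ab$ with $w_a\ge w_b$. Its *type* is $(\eta,\omega(a),\omega(b))$, where $\eta$ is $y_{ab}$ rounded down to a power of two.

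There are at most $\ell^3$ types, so some type $(\eta,\omega_A,\omega_B)$ carries weight at least $Y_c/(2\ell^3)$. We have $\eta\le Y_c<2D^2\eta$, so these parameters occur in step 2. Every edge $ab$ of this type has $w_a>F\eta/2$, because step 1 returned nothing. It therefore appears in $J$, and $p\ge8$.

Let $S_A=S\cap A$ and $S_B=S\cap B$. Then

$$e(S_A,S_B)\ge\frac{Y_c}{4\ell^3\eta}>\frac{D\pi}{80\ell^3\eta}=\frac{FDp_0}{1280\,\ell^3}\ge12\,\ell dDp_0.$$

By (11), both $p|S_A|$ and $q|S_B|$ are at most $3Dp_0$. Dividing by $pq$ gives the inequality in part 2. It also bounds both masses by $3Dp_0/(pq)\le k$. □

**LEMMA 6.2.** *In the iteration of Lemma 6.1, every good pair yields a profitable star. If $q<1$, then some candidate is good.*

*Proof.* Let $(U,W)$ be good, and let $s=(c,U\cup W)$. This star has at most $K(p+q)+2\le6dD+2\le FD$ edges. Each edge of $G$ corresponds to at most two edges of $J$, so $y(s)\ge\eta\,e(U,W)/2>0$. Since $w_c+w_v\le2\omega(v)$,

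$$w(s)\le\frac{F\eta}8\,(p|U|+q|W|)\le\frac{F\eta}2\,e(U,W)\le F\,y(s).$$

For the second assertion, part 2 of Lemma 6.1 shows that some $a\in S_A$ has at least $2p\ge\lceil p\rceil$ neighbors in $S_B$. Its candidate has $\lceil p\rceil+1\le D+1\le Kp+2$ vertices. If $q<1$, it has $\lceil p\rceil\ge(p+q\lceil p\rceil)/2$ edges, so it is good. □

### 6.2. Bounding the two sides

**LEMMA 6.3.** *If $D\ge\Delta^*$, then FindStar does not fail.*

*Proof.* Use the charges

$$r_c=\frac D\lambda\sum_{v\in N(c)}\sqrt{w_vY_c/D}.$$

By (1), their sum is at most $D\sqrt{w(V)\,y(E)/D}=y(E)$. Take the iteration given by Lemma 6.1. By Lemma 6.2 we may assume $q\ge1$. By Lemmas 4.4 and 6.2, it then suffices to find degree exponents that form an admissible triple.

Let $w_0=\min_{a\in A}w_a$ and $p_1=16w_0/(F\eta)$, so that $p_1\ge8$. From $r_c\le D\pi$ and $Y_c>D\pi/20$ we get

$$|A|\le\lambda\sqrt{20\pi/w_0}=\lambda\sqrt{20p_0/p_1}.$$

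If $\omega_A>\pi$, then $w_0>\omega_A/2$, so $p_1>p/2$. If $\omega_A=\pi$, then $p=q$. In both cases $p_1q\ge p/2$. Using $p_0\le q$, we conclude that

$$\|A\|^2\le\frac{20\lambda^2p_0}{p_1q^2}\le\frac{40\lambda^2}p.$$

Write $p=f^\theta$, where $\theta>0$. Then $\|A\|\le7f^{6-\theta/2}$.

By Lemma 2.1, both sides have at most $D^2\le(kp)^2$ vertices. Hence $\|A\|\le f^{2\kappa+2\theta}$ and $\|B\|\le f^{2\kappa+\theta}$. By (5), the following are degree exponents:

$$\rho_A=\min\{5-\kappa-\theta/2,\ \kappa-1+2\theta\},\qquad\rho_B=\kappa-1+\theta.$$

Suppose (A0) does not hold. Then $1\le\kappa\le4$ and $\rho_A\le4$. If $\kappa\le3/2$, then (A1) holds. If $3/2\le\kappa\le2$, then

$$\rho_A\le\tfrac45(5-\kappa-\theta/2)+\tfrac15(\kappa-1+2\theta)=\frac{19-3\kappa}5<3,$$

so (A2) holds. If $2\le\kappa\le4$, then

$$\begin{aligned}\kappa\rho_A+(\kappa-2)\rho_B&\le\kappa(5-\kappa-\theta/2)+(\kappa-2)(\kappa-1+\theta)\\&=2\kappa+2-\frac{\theta(4-\kappa)}2\le2\kappa+2,\end{aligned}$$

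so (A3) holds. □

By Lemmas 2.1 and 6.3, the algorithm stops at some $D\le\Delta^*$. By Lemma 3.2, its ratio is

$$O(F\log\Delta)=O(f^{1+\epsilon}\log^5\Delta).$$

Since $f=O(\lambda^{1/6})$ and $\Delta\le\lambda^2$, we obtain our main result.

**THEOREM 6.4.** *For every fixed $\epsilon>0$, there is an algorithm that runs in expected polynomial time and always outputs a 2-spanner of maximum degree $O(\lambda^{1/6+\epsilon}\Delta^*)$. The implied constant depends only on $\epsilon$.* □

The bound $\lambda\le\sqrt{2m}$ gives the following consequence.

**COROLLARY 6.5.** *For every fixed $\epsilon>0$, LD-2SP can be approximated within $O(m^{1/12+\epsilon})$ in expected polynomial time.* □

## 7. Derandomization

Only Lemma 3.2 uses randomness. As in [KP98], we can remove it with a pessimistic estimator [Rag88]. Take $\Lambda=\lfloor\ln(n+m)\rfloor+1$. For $x\in[0,1]^{\mathcal S}$, define

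$$\Psi(x)=\sum_{e\in E}\ \prod_{s\text{ spans }e}(1-x_s)+2^{-5\Lambda}\sum_{v\in V}\ \prod_{s\in\mathcal S}\Big(1+\frac{x_s\deg_s(v)}{FD}\Big).$$

At the point $x_s=\min\{1,\Lambda z_s\}$, the constraints (2) give

$$\Psi\le me^{-\Lambda}+n\,2^{-5\Lambda}e^{2\Lambda}\le(n+m)e^{-\Lambda}<1.$$

The function $\Psi$ is affine in each coordinate. We can therefore round the coordinates to 0 or 1, one at a time, without increasing it.

At the end, every term of $\Psi$ is below 1, so every edge is spanned. Since $2^a\le1+a$ for $a\in[0,1]$, every degree is below $5\Lambda FD$. Thus the factor $\log\Delta$ in Lemma 3.2 becomes $\log n$.

**COROLLARY 7.1.** *For every fixed $\epsilon>0$, LD-2SP has a deterministic polynomial-time approximation algorithm with ratio $O(\lambda^{1/6+\epsilon}\log n)$.* □

## 8. An algorithm for graphs of low degeneracy

A single vertex of large degree forces $\lambda$ to be large. We now give a variant whose ratio depends only polylogarithmically on $\Delta$.

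### 8.1. The algorithm

Orient $G$ so that all out-degrees are at most $\alpha$. Let $\chi=3+\sqrt5$. We make two changes to Section 5.

First, choose the integer $f$ so that $2^{11}\ell^4\alpha\le f^\chi=O(\ell^4\alpha)$. The numbers $d$ and $F$ are defined from $f$ as before.

Second, split $B$ into classes in step 4 of *FindStar*. Let $B_0=\{b\in B:c\to b\}$. For $1\le i<\ell$, let $B_i$ consist of the vertices $b\in B$ with $b\to c$ whose degree in $J$ lies in $[2^{i-1},2^i)$. Since $\Delta\le D^2<2^{\ell-1}$, these $\ell$ classes contain all nonisolated vertices of $B$. Run *DensePair* on the subgraph induced by $A$ and $B_i$, for each $i$, and add its outputs to the candidates.

### 8.2. Analysis

**LEMMA 8.1.** *If $D\ge\Delta^*$, then the modified FindStar does not fail.*

*Proof.* As before, assume that step 1 returns nothing. Use the charges

$$r_c=\frac D\alpha\sum_{v\to c}w_v+\frac1\alpha\sum_{b\to c}\ \sum_{a:\,ab\in E}y_{ab}.$$

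Their sum is at most $D\,w(V)+2y(E)=3y(E)$. Take the iteration given by Lemma 6.1. By Lemma 6.2 we may assume $q\ge1$. Some class $B_i$ satisfies

$$\langle S_A,S_B\cap B_i\rangle\ge2d\,(\|S_A\|+\|S_B\cap B_i\|)>0.$$

By Lemmas 4.4 and 6.2, it suffices to find degree exponents for the graph on $A$ and $B_i$ that form an admissible triple.

At most $\alpha$ vertices $a\in A$ have $c\to a$. The other vertices of $A$ have total weight at most $\alpha\pi$, since $r_c\le D\pi$. Each of them weighs at least $F\eta/2$, so there are at most $\alpha p_0/8$ of them. As $q\ge\max\{1,p_0\}$, we get $\|A\|\le2\alpha\le f^\chi$. By (5), $\chi-\kappa-1$ is a degree exponent for $A$.

If $i=0$, then $\|B_0\|\le\alpha$, and we take $\rho_A=\rho_B=\chi-\kappa-1$.

If $i\ge1$, the bound $r_c\le D\pi$ gives $e(A,B_i)\le\alpha D\pi/\eta$. Hence

$$\langle A,B_i\rangle\le\frac{\alpha FDp_0}{16pq}\le\frac{\alpha Fk}{48}.$$

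Write $2^i/q=f^\nu$. The neighborhood in $J$ of each $b\in B_i$ has mass in $[f^\nu/2,f^\nu)$. Therefore

$$\|B_i\|\le\frac{\alpha Fk}{24f^\nu}\le\frac{2^{10}\ell^4\alpha K}{f^\nu}\le\frac K2f^{\chi-\nu}.$$

So we may take $\rho_A=\min\{\nu,\chi-\kappa-1\}$ and $\rho_B=\chi-\nu$. In this case $\rho_A+\rho_B\le\chi$.

Suppose (A0) does not hold. In both cases $\rho_A\le\chi-\kappa-1$, so $\kappa$ and $\rho_A$ are at most $\chi-2<4$. This gives (A1) for $\kappa\le3/2$. For $3/2\le\kappa\le2$ we have $\rho_A\le\chi-5/2<3$, which gives (A2).

Now let $2\le\kappa\le\chi-2$. If $i\ge1$, then

$$\kappa\rho_A+(\kappa-2)\rho_B=2\rho_A+(\kappa-2)(\rho_A+\rho_B)\le\kappa\chi-2\kappa-2.$$

This is at most $2\kappa+2$, because $\kappa(\chi-4)\le(\chi-2)(\chi-4)=4$.

If $i=0$, the required inequality is $(\kappa-1)(\chi-\kappa-1)\le\kappa+1$. Equivalently, $\kappa^2-(\chi-1)\kappa+\chi\ge0$. This holds because the discriminant is $\chi^2-6\chi+1=-3$.

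Thus (A3) holds in both cases. □

The ratio is again $O(f^{1+\epsilon}\log^5\Delta)$, now with $f=O((\alpha\log^4\Delta)^{1/\chi})$. We have $4(1+\epsilon)/\chi<1$ and $1/\chi=(3-\sqrt5)/4<0.191$. Together with Section 7, this proves the following.

**THEOREM 8.2.** *For every fixed $\epsilon>0$, LD-2SP on graphs of degeneracy $\alpha$ can be approximated within $O(\alpha^{(3-\sqrt5)/4+\epsilon}\log^6\Delta)$ in expected polynomial time. In particular, it can be approximated within $O(\alpha^{0.191}\log^6\Delta)$. A deterministic polynomial-time algorithm achieves the same bounds with one factor $\log\Delta$ replaced by $\log n$.* □
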